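# On the Global Optimality of Online Discounted Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods discount future rewards in order to reduce variance. With exact updates, raising the discount factor toward one is known to restore convergence to stationary points. We show that with sampled updates it can deliver global optimality. Consider the classical online policy gradient method with step size $t^{-p}$, discount factor $1-t^{-q}$, and a baseline equal to the running mean reward plus any margin $\eta>0$. If $p/2\le q<2p/3$, its long-run average reward is almost surely within $\eta$ of the best in the policy class, and a slowly vanishing margin gives exact optimality. This holds for every compact, analytic, Fisher-nondegenerate policy class, including under partial observability. It requires no injected noise and no assumption on approximation error. If $q<p/2$ or $q>2p/3$, the guarantee fails even for bandits with log-linear policies.

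## 1 Introduction

Most *policy gradient methods* credit each action with a discounted sum of later rewards, although their performance is measured without discounting. The resulting direction, called the *discounted approximation*, need not be a gradient and can lead to the worst available policy (Nota and Thomas, 2020). Nota (2022) asked when this direction leads to an optimal policy, and proposed tying the discount factor $\gamma$ to the step size $\alpha$. For exact updates in episodic tasks, that paper proves that the schedule $1-\gamma=O(\alpha)$ drives the true gradient to zero.

A stationary point can be far from optimal, and the standard global guarantees exclude this possibility through assumptions on the policy class. They require tabular policies (Agarwal et al., 2021; Wang et al., 2025) or closure under policy improvement (Bhandari and Russo, 2024), or they hold up to an approximation error that does not vanish with time (Agarwal et al., 2021; Bai et al., 2024). Under partial observability or coarse function approximation, poor local optima do exist.

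In this paper, we show that the right coupling of $\gamma$ and $\alpha$ overcomes them. We study the sampled online method, with $\alpha_t=t^{-p}$ for $1/2<p<1$ and $1-\gamma_t=t^{-q}$, and find three regimes.

| Annealing rate | Behavior |
|---|---|
| $q<p/2$ | can remain near a poor local optimum forever (Theorem 2) |
| $p/2\le q<2p/3$ | attains the **global** optimum of the policy class (Theorem 1) |
| $q>2p/3$ | can leave the optimum and never return (Theorem 3) |

In the middle regime, the variance introduced by raising $\gamma$ turns the method into a diffusion. The amplitude of this diffusion is proportional to the gap between the current performance and the baseline. We prove that, as a result, the method attains any baseline that lies below the optimum. A baseline kept just above past performance therefore climbs to the optimum.

## 2 Background

### 2.1 Notation

The environment is a continuing *Markov decision process* with finite state set $\mathcal S$ and finite action set $\mathcal A$. At time $t\ge1$, the agent takes action $A_t$ in state $S_t$, receives a reward $R_t\in[0,1]$ with conditional mean $R(S_t,A_t)$, and moves to $S_{t+1}\sim P(\cdot|S_t,A_t)$. We write $\mathcal F_t$ for the history up to and including $S_t$.

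Actions are drawn from a *parameterized policy* $\pi_\theta$, with *score* $\psi_\theta(s,a)=\nabla_\theta\ln\pi_\theta(a|s)$. The policy may depend on the state only through an observation, so partially observable problems are included.

**Assumption 1.** The parameter set $\Theta\subset\mathbb R^n$ is compact and convex with nonempty interior. Each $\pi_\theta(a|s)$ is positive and real analytic in $\theta$ on a neighborhood of $\Theta$.

**Assumption 2.** The state transition matrix $P_\theta$ under $\pi_\theta$ has a single recurrent class.

Let $d_\theta$ be its stationary distribution, and let $\mathbb E_\theta$ average over $s\sim d_\theta$ and $a\sim\pi_\theta(\cdot|s)$. The *objective*, its optimal value, and the *Fisher matrix* are

$$J(\theta)=\mathbb E_\theta[R(s,a)],\qquad J^*=\max_\Theta J,\qquad F(\theta)=\mathbb E_\theta[\psi_\theta\psi_\theta^\top].$$

Both $J$ and $F$ are analytic.

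**Assumption 3.** $F(\theta)$ is positive definite on $\Theta$.

For example, all three assumptions hold in any communicating environment for a log-linear policy on a ball, provided no parameter direction is redundant. The features can be arbitrarily poor.

Given a function $g(\theta,s)$, let $\bar g(\theta)=\sum_sd_\theta(s)g(\theta,s)$. The *Poisson equation* $\hat g-P_\theta\hat g=g-\bar g$ has the solution $\hat g=(I-P_\theta+\mathbf 1d_\theta^\top)^{-1}g$, which is smooth in $\theta$ whenever $g$ is. Let $h_\theta$ be this solution when $g$ is the mean reward under $\pi_\theta$. The policy gradient theorem (Sutton et al., 2000) states that

$$\nabla J(\theta)=\mathbb E_\theta\Big[\psi_\theta(s,a)\Big(R(s,a)+\sum_{s'}P(s'|s,a)h_\theta(s')\Big)\Big].\tag{1}$$

### 2.2 Policy Gradient Methods

We study the online method of Kimura et al. (1995) and Baxter et al. (2001), with a baseline $b_t$ and Euclidean projection $\Pi$ onto $\Theta$. Starting from $z_1=0$ and any $\theta_1\in\Theta$, it draws $A_t\sim\pi_{\theta_t}(\cdot|S_t)$, sets $\psi_t=\psi_{\theta_t}(S_t,A_t)$, and updates

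$$z_{t+1}=\gamma_tz_t+\psi_t,\qquad \theta_{t+1}=\Pi\big(\theta_t+\alpha_t(R_t-b_t)z_{t+1}\big).\tag{2}$$

If $\theta$, $\gamma$ and $b$ are held fixed, the long-run mean of $(R_t-b)z_{t+1}$ is $\mathbb E_\theta[\psi_\theta Q_\gamma^{\pi_\theta}]$, where $Q_\gamma^{\pi_\theta}$ is the discounted action-value function. This is the discounted approximation for continuing tasks.

Throughout,

$$\alpha_t=t^{-p},\qquad 1-\gamma_t=t^{-q},\qquad \tfrac12<p<1,\quad q\ge0.$$

Let $\bar R_t$ be the mean of $R_1,\dots,R_{t-1}$, with $\bar R_1=0$. The baseline is

$$b_t=\bar R_t+\eta_t.$$

The *margin* $\eta_t\in(0,1]$ is deterministic and satisfies $0\le\eta_t-\eta_{t+1}\le1/t$. Hence $0\le b_t\le2$ and $|b_{t+1}-b_t|\le2/t$.

### 2.3 The Convergence of Gradient Methods with Noise

For fixed $\gamma$, analytic policies, and no baseline or projection, Tadić and Doucet (2017) showed that bounded iterates of (2) satisfy $\limsup\|\nabla J(\theta_t)\|=O(\sqrt{1-\gamma})$. This is a local guarantee.

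Global guarantees are classically obtained by injecting noise (Gelfand and Mitter, 1991; Phansalkar and Thathachar, 1995). The mechanism closest to ours is that of Engquist et al. (2023). They design a noise that shrinks as the objective approaches a target, and analyze its continuous-time limit when the optimal value is known. A related idea appears in aspiration learning (Karandikar et al., 1998), and Chung et al. (2021) observed that high baselines encourage exploration. In (2), the noise is produced by the discount factor. It is correlated in time and anisotropic, and the optimal value is unknown.

Our proofs use perturbed test functions (Kushner, 1984) and the description of stationary laws of reflected diffusions by an integral inequality (Kang and Ramanan, 2014). They also use Hopf-type barriers, and the Moreau envelope as a Lyapunov function (Davis and Drusvyatskiy, 2019). We prove the versions that we need.

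We write $X_t=\mathcal O(a_t)$ if $\|X_t\|_{L^m}\le C_ma_t$ for every finite $m$. Such bounds multiply, by Hölder's inequality. If $X_t=\mathcal O(t^{-\delta})$ with $\delta>0$, then for each $\kappa>0$ the probability $\Pr(|X_t|>\kappa)$ decays faster than every power of $t$. For martingale differences $X_t$ and $m\ge2$, Burkholder's inequality gives

$$\Big\|\max_{j\le N}\Big|\sum_{t\le j}X_t\Big|\Big\|_{L^m}\le C_m\Big(\sum_{t\le N}\|X_t\|_{L^m}^2\Big)^{1/2}.\tag{3}$$

## 3 Noise in the Discounted Approximation

In this section, we identify the diffusion that governs (2). We first bound the trace $z_t$.

**Lemma 1.** $z_t=\mathcal O(t^{\min(q,1)/2})$.

*Proof.* The $\psi_t$ are bounded martingale differences, and $z_t$ is a combination of them with deterministic weights. The sum $W_t$ of the squared weights satisfies $W_1=0$ and $W_{t+1}\le\gamma_tW_t+1$. By induction, $W_t\le\min(t^q,t)$. Now apply (3). ∎

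**In the rest of this section and in Section 4, assume $p/2\le q<2p/3$.** Set $c=1$ if $q=p/2$, and $c=0$ otherwise. For a level $b$, write $u=J-b$ and define

$$L_bf=c\,\nabla J\cdot\nabla f+\tfrac12u^2\operatorname{tr}(F\nabla^2f)+\tfrac12u\,\nabla J^\top F\nabla f.\tag{4}$$

The first term is gradient ascent. The other two come from the noise, and both vanish where $J=b$.

To handle the projection, call $\nu$ an *inward normal* at $\theta\in\Theta$ if $\nu\cdot(x-\theta)\ge0$ for all $x\in\Theta$. Call a $C^1$ function $f$ *admissible* if $\nabla f(\theta)\cdot\nu\ge0$ for all such pairs $(\theta,\nu)$. Call it *strictly admissible* if $\nabla f(\theta)\cdot\nu\ge\kappa\|\nu\|$ for a fixed $\kappa>0$.

If $\Theta$ contains the ball of radius $r$ about $\theta^\circ$, then $f_0=-\|\theta-\theta^\circ\|^2$ is strictly admissible with $\kappa=2r$. Thus any close $C^1$ approximation of an admissible function becomes strictly admissible after we add a small multiple of $f_0$.

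We average over windows $I_N=\{N,\dots,N+M_N-1\}$ of length $M_N=\lceil N^{(1+p)/2}\rceil$. Let $\mu_N$ be the empirical distribution of $\theta_t$ over $I_N$, and let $\hat R_N$ be the mean reward over $I_N$.

**Lemma 2.** For every smooth, strictly admissible $f$, there is $\delta>0$ such that

$$\Big(\int L_{b_N}f\,d\mu_N\Big)_+=\mathcal O(N^{-\delta}),\qquad \hat R_N-\int J\,d\mu_N=\mathcal O(N^{-\delta}).$$

*Proof.* Suppressing the index $t$, put

$$\varepsilon=1-\gamma,\qquad \rho=\alpha/\varepsilon,\qquad \omega=\alpha\varepsilon^{-3/2}.$$

The condition $q<2p/3$ makes $\omega$ a negative power of $t$. The condition $q\ge p/2$ gives $\alpha/\rho^2=t^{p-2q}\le1$, and this ratio tends to $c$. In particular, $M_N\rho_N^2\ge N^{(1-p)/2}$.

Write $\theta_{t+1}-\theta_t=v_t+\nu_t$, where $v_t=\alpha(R_t-b_t)z_{t+1}$. Then $\nu_t$ is an inward normal at $\theta_{t+1}$. Both $\|\nu_t\|$ and $\|\theta_{t+1}-\theta_t\|$ are at most $\|v_t\|$. By Lemma 1, $v_t=\mathcal O(\varepsilon\omega)$ and $\|v_t\|^2=\mathcal O(\rho^2\varepsilon)$.

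Call a sequence *negligible* if it equals $X_t'+X_t''\|\nu_t\|$, where for some $\delta>0$

$$\sum_{t\in I_N}X_t'=\mathcal O(M_N\rho_N^2N^{-\delta}),\qquad X_t''=\mathcal O(t^{-\delta}).$$

We write $\simeq$ for equality up to a negligible sequence. The following are negligible:

- terms of size $\mathcal O(\rho^2t^{-\delta})$, which include those of size $\mathcal O(1/t)$;
- martingale differences of size $\mathcal O(\rho)$, by (3);
- increments $Y_{t+1}-Y_t$ of any sequence $Y_t=\mathcal O(1)$.

*Step 1: averaging over states.* Let $\xi_t$ be bounded and $\mathcal F_{t+1}$-measurable, with $\mathbb E[\xi_t|\mathcal F_t]=g(\theta_t,S_t)$ for a smooth $g$. Set

$$H_t=\hat g(\theta_t,S_t),\qquad m_t=\xi_t-\bar g(\theta_t)+\hat g(\theta_t,S_{t+1})-H_t.$$

By the Poisson equation, $m_t$ is a bounded martingale difference, and

$$\xi_t-\bar g(\theta_t)=m_t+H_t-H_{t+1}+\mathcal O(\varepsilon\omega).\tag{5}$$

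Suppose $Q_t=\mathcal O(1)$ is adapted and $Q_{t+1}-Q_t=\mathcal O(t^{-\delta})$. Summation by parts in (5) gives

$$\rho^2Q_t\xi_t\simeq\rho^2Q_t\bar g(\theta_t),\tag{6}$$

with no $\|\nu_t\|$ term. On $I_N$ we have $\rho_t^2=\rho_N^2(1+O(M_N/N))$. Taking $Q_t=1$ and $\xi_t=R_t$ therefore proves the second claim. From now on, $m_t$ and $H_t$ refer to $\xi_t=R_t$.

*Step 2: the increment of $f$.* Let $g_t=\nabla f(\theta_t)$ and $u_t=J(\theta_t)-b_t$. Taylor's formula and (5) give

$$0\simeq f(\theta_{t+1})-f(\theta_t)\simeq\alpha\,g_t\cdot z_{t+1}\,(u_t+m_t+H_t-H_{t+1})+g_{t+1}\cdot\nu_t.$$

Since $z_{t+1}-z_t=\psi_t-\varepsilon z_t$, we may replace $z_{t+1}$ by $z_t$ in the terms containing $u_t$ and $H_t$. The two $H$ terms then telescope, up to $\mathcal O(\rho^2\varepsilon+1/t)$.

The $m_t$ term is $\alpha\,g_t\cdot\psi_tm_t$ plus a negligible martingale difference. By (1) and (6), it is equivalent to $c\rho^2g_t\cdot\nabla J(\theta_t)$. Hence

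$$0\simeq c\rho^2g_t\cdot\nabla J(\theta_t)+\alpha u_t\,g_t\cdot z_t+g_{t+1}\cdot\nu_t.\tag{7}$$

*Step 3: the term linear in the trace.* Let $B_t=u_t\nabla^2f(\theta_t)+g_t\nabla J(\theta_t)^\top$, so that

$$u_{t+1}g_{t+1}-u_tg_t=B_t(v_t+\nu_t)+\mathcal O(\rho^2\varepsilon+1/t).$$

The sequence $\rho u_tg_t\cdot z_t$ is $\mathcal O(\omega)$. Taking its increment gives

$$0\simeq\rho u_tg_t\cdot(\psi_t-\varepsilon z_t)+\rho z_{t+1}^\top B_t(v_t+\nu_t).$$

The $\psi_t$ and $\nu_t$ terms are negligible. Put $Q_t=\varepsilon z_t^\top B_tz_t$. This is $\mathcal O(1)$, and both $Q_{t+1}$ and $\varepsilon z_{t+1}^\top B_tz_{t+1}$ differ from it by $\mathcal O(\varepsilon^{1/2})$. Using $\rho\varepsilon=\alpha$, $\rho\alpha=\rho^2\varepsilon$, and (6), we obtain

$$\alpha u_tg_t\cdot z_t\simeq\rho^2(R_t-b_t)Q_t\simeq\rho^2u_tQ_t.\tag{8}$$

*Step 4: the term quadratic in the trace.* Take the increment of $\rho^2u_tz_t^\top B_tz_t=\mathcal O(\omega^2)$. The change in $\rho^2u_tB_t$ contributes $\mathcal O(\rho^2\omega+1/t)$. The change in $z_t$ contributes

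$$\rho^2u_t\big[(\varepsilon-2)Q_t+\gamma z_t^\top(B_t+B_t^\top)\psi_t+\psi_t^\top B_t\psi_t\big].$$

The middle term is a martingale difference of size $\mathcal O(\rho\omega)$. Applying (6) to the entries of $\psi_t\psi_t^\top$ gives

$$\rho^2u_tQ_t\simeq\tfrac12\rho^2u_t\operatorname{tr}(F(\theta_t)B_t).\tag{9}$$

Combining (7), (8) and (9),

$$\rho^2L_{b_t}f(\theta_t)+g_{t+1}\cdot\nu_t\simeq0.$$

Strict admissibility gives $g_{t+1}\cdot\nu_t\ge\kappa\|\nu_t\|$. This absorbs the error $X_t''\|\nu_t\|$, except for the part on the event $|X_t''|>\kappa$, which is $\mathcal O(1/t)$. Finally, sum over $I_N$, divide by $M_N\rho_N^2$, and use $b_t=b_N+O(M_N/N)$. ∎

## 4 Global Optimality of the Discounted Approximation

Lemma 2 suggests a definition. A probability measure $\mu$ on $\Theta$ is *$b$-stationary* if

$$\int L_bf\,d\mu\le0\quad\text{for every admissible }f\in C^2.$$

Equality holds when $f$ has compact support in the interior of $\Theta$, because then $-f$ is also admissible. We will show that if $b<J^*$, such a measure has no mass below the level $b$.

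In Lemmas 3–6, fix $b<J^*$ and a $b$-stationary measure $\mu$. Write $L=L_b$ and $\Gamma(f,g)=u^2\nabla f^\top F\nabla g$. Then

$$L(fg)=fLg+gLf+\Gamma(f,g),\qquad L\phi(f)=\phi'(f)Lf+\tfrac12\phi''(f)\Gamma(f,f).$$

Let $U$ be any connected component of $\{\theta\in\Theta:u<0\}$. It is relatively open in $\Theta$. The first lemma says that the noise spreads mass throughout $U$.

**Lemma 3.** If $\mu$ vanishes on a nonempty open subset of $U$, then $\mu(U)=0$.

*Proof.* The set $O=U\setminus\operatorname{supp}\mu$ is nonempty and relatively open, so it suffices to show that it is closed in $U$. Let $x_0\in U$ lie in its closure. Choose $r$ with $\bar B(x_0,2r)\cap\Theta\subset U$. Then choose $x\in O\cap B(x_0,r)$, and $r'\in(0,r)$ with $\mu(B(x,r'))=0$.

Let $g=r^2-\|\theta-x\|^2$. The function $f=g_+^m$ is admissible because $x\in\Theta$. Where $g>0$,

$$Lf=mg^{m-2}\big(gLg+\tfrac{m-1}2\Gamma(g,g)\big).$$

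On $\Theta\cap\{r'\le\|\theta-x\|<r\}$, the quantity $\Gamma(g,g)$ is bounded away from zero. So $Lf>0$ there for large $m$. Stationarity forces $\mu(B(x,r))=0$, and hence $x_0\in O$. ∎

The next lemma says that no mass flows across the level set $\{u=0\}$.

**Lemma 4.** Let $B$ be an open subset of $\operatorname{int}\Theta$, and let $V$ be a component of $B\cap\{u<0\}$. Then $\int_VLw\,d\mu=0$ for every $w\in C^2$ with compact support in $B$.

*Proof.* Let $K=\operatorname{supp}w$. Take a smooth $\zeta$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[-1/2,\infty)$. For $\lambda>0$, the function $f=\mathbf 1_V\,w\,\zeta(u/\lambda)$ is $C^2$ with compact support in $B$. Thus $\int Lf\,d\mu=0$. For $\lambda\le1$,

$$\big|Lf-\mathbf 1_V\,\zeta(u/\lambda)Lw\big|\le C\big(1+c\|\nabla J\|^2/\lambda\big)\mathbf 1_{K\cap\{0<|u|\le\lambda\}}.$$

Since $\mu(0<|u|\le\lambda)\to0$ as $\lambda\to0$, the case $c=0$ follows. For $c=1$, it remains to prove that

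$$\frac1\lambda\int_{K\cap\{|u|\le\lambda\}}\|\nabla J\|^2d\mu\to0.\tag{10}$$

Let $G$ bound $\|\nabla J\|$ on $\Theta$, and define the Moreau envelope

$$E(\theta)=\max_{x\in\Theta}\Big[u(x)-\frac{\|x-\theta\|^2}{2\lambda}\Big].$$

For small $\lambda$, the bracket is $1/(2\lambda)$-strongly concave in $x$. Its maximizer $x=x(\theta)$ is then $2$-Lipschitz, and $\nabla E=(x-\theta)/\lambda$ is $3/\lambda$-Lipschitz. Since $x\in\Theta$, the function $E$ is admissible.

For $\theta\in\Theta$, first-order optimality of $x$ in the direction of $\theta$ gives $\nabla J(x)\cdot\nabla E\ge\|\nabla E\|^2$. Also, $\|\nabla J(x)-\nabla J(\theta)\|\le\frac12\|\nabla E\|$ for small $\lambda$. Therefore, on $\Theta$,

$$\|\nabla E\|\le G,\qquad 0\le E-u\le\lambda G^2,\qquad \nabla J\cdot\nabla E\ge\tfrac12\|\nabla E\|^2.$$

For $\theta\in K$ and small $\lambda$, the maximizer is interior. Then $\nabla E=\nabla J(x)$, and so $\|\nabla J(\theta)\|\le2\|\nabla E\|$.

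Take a smooth $\phi$ whose derivative is nonnegative, compactly supported, and equal to $1$ on $[-1,1+G^2]$. The function $\phi(E/\lambda)$ is admissible. Its gradient is $O(1/\lambda)$, is $O(1/\lambda^2)$-Lipschitz, and vanishes unless $|u|\le C\lambda$.

Mollify this function, add a vanishing multiple of $f_0$, and apply stationarity. For the mollified function, the two noise terms in (4) are bounded by $C\mathbf 1_{\{0<|u|\le C\lambda\}}$ once the mollification radius is below $\lambda$. The gradient term converges uniformly as the radius tends to zero. We obtain

$$\frac1{8\lambda}\int_{K\cap\{|u|\le\lambda\}}\|\nabla J\|^2d\mu\le C\mu(0<|u|\le C\lambda),$$

which proves (10). ∎

The baseline must pass through critical values of $J$, so we cannot assume that $\{u=0\}$ is a regular level set. Analyticity supplies one well-behaved boundary point, which is enough.

**Lemma 5.** There is a point $\theta_0\in\operatorname{int}\Theta$ near which $u=-e\,y^k$ and $\{y>0\}\subset U$. Here $k\ge1$ is an integer, $e$ and $y$ are analytic, $e>0$, $y(\theta_0)=0$, and $\nabla y(\theta_0)\ne0$.

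*Proof.* Since $b<J^*$, the interior of $\Theta$ contains two balls of equal radius, one in $U$ and one in $\{u>0\}$. Each of the parallel segments joining corresponding points of these balls meets $\partial U$. Hence $\partial U\cap\operatorname{int}\Theta$ has positive $(n-1)$-dimensional Hausdorff measure. The function $u$ vanishes on this set.

Every zero of $u$ has some finite order $k$. It then lies on a hypersurface $\{y=0,\ \nabla y\neq0\}$, where $y$ is a partial derivative of $u$ of order $k-1$. These hypersurfaces have countably many connected components in total. So for some $k$, $y$ and component $H$, the zeros of order $k$ in $H\cap\partial U\cap\operatorname{int}\Theta$ have positive measure. Let $\theta_0$ be one of them.

All derivatives of $u$ of order less than $k$ vanish on a subset of $H$ of positive measure. By analyticity, they vanish on all of $H$. Thus near $\theta_0$, the function $u$ is $y^k$ times a nonvanishing analytic function. One of the two local sides of $H$ meets $U$ and hence lies in $U$. Choose the sign of $y$ so that this side is $\{y>0\}$. ∎

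**Lemma 6.** $\mu(J<b)=0$.

*Proof.* There are countably many components $U$. By Lemma 3, it suffices to find a nonempty open null set in each. Take a small coordinate box $B$ around the point $\theta_0$ of Lemma 5, with $y$ as the last coordinate. Let $V=B\cap\{y>0\}$. Lemma 4 applies to $V$.

*Case $c=1$.* For small $\delta>0$, let $g=\delta-y-\|\theta-\theta_0\|^2$. We have $\nabla J=-y^{k-1}(ke\nabla y+y\nabla e)$, and the noise terms of $Lg$ are $O(y^{2k-1})$. Hence, on $V\cap\{g>0\}$,

$$Lg=y^{k-1}\big(ke\|\nabla y\|^2+O(\sqrt\delta)\big)>0.$$

On $V$, the function $g_+^3$ agrees with a $C^2$ function $w$ compactly supported in $B$. Moreover, $Lw=3g^2Lg+3g\Gamma(g,g)>0$ on $V\cap\{g>0\}$, and $Lw=0$ on the rest of $V$. Lemma 4 gives $\mu(V\cap\{g>0\})=0$.

*Case $c=0$.* The vector field $F\nabla y$ is transverse to $\{y=0\}$. Choose the other coordinates $x\in\mathbb R^{n-1}$ to vanish at $\theta_0$ and to be constant along the flow of this field. Then $\nabla x_i^\top F\nabla y=0$. On $V$ we have $L=\frac12u^2D$, where

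$$Df=\operatorname{tr}(F\nabla^2f)+\frac ky\nabla y^\top F\nabla f+(\nabla\ln e)^\top F\nabla f.$$

For small $r$, let $g=r^2-\|x\|^2$ and $\chi=g_+^3$. (If $n=1$, $\chi$ is constant.) The singular term of $Dg$ vanishes, so $Dg$ is bounded. Where $g>0$,

$$D\chi=3g^2Dg+6g\,\nabla g^\top F\nabla g,$$

and this is positive when $g$ is small. Hence $D\chi\ge-K\chi$ for some constant $K$.

Let $\sigma=\nabla y^\top F\nabla y$. Enlarge $K$ so that $\sigma\ge1/K$, and so that every nonincreasing function $\ell(y)$ satisfies

$$D\ell\ge\sigma\big(\ell''+(k/y+K)\ell'\big).$$

For $y>0$, take

$$\ell(y)=\int_y^\infty s^{-k}e^{-Ks}(\delta-s)_+^2\,ds,$$

where $e^{-Ks}$ denotes the exponential. Then

$$\ell''+(k/y+K)\ell'=2y^{-k}e^{-Ky}(\delta-y)_+\ge6\ell/\delta^2.$$

For small $\delta$, it follows that $D\ell\ge2K\ell$. Since $\Gamma(\chi,\ell)=0$,

$$L(\chi\ell)\ge\tfrac K2u^2\chi\ell\quad\text{on }V.$$

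As $y\downarrow0$, we have $\ell\to\infty$, while $u^2\ell$ and $\Gamma(\ell,\ell)=\sigma u^2(\ell')^2$ stay bounded.

We now truncate $\ell$. Let $\phi$ be smooth, concave and nondecreasing, equal to the identity on $[0,1]$, and constant on $[2,\infty)$. For $T\ge1$, put $w_T=\chi\,T\phi(\ell/T)$. This function is independent of $y$ near $y=0$, so it extends from $V$ to a $C^2$ function compactly supported in $B$. On $V$,

$$Lw_T=\chi\phi'(\ell/T)L\ell+\frac{\chi}{2T}\phi''(\ell/T)\Gamma(\ell,\ell)+T\phi(\ell/T)L\chi\ge-C,$$

with $C$ independent of $T$. Since $w_T=\chi\ell$ where $\ell<T$, Lemma 4 gives

$$\frac K2\int_{V\cap\{\ell<T\}}u^2\chi\ell\,d\mu\le C\mu(V\cap\{\ell\ge T\}).$$

The right side tends to zero as $T\to\infty$. So $\mu$ vanishes on the nonempty open set $V\cap\{\chi\ell>0\}$. ∎

We now return to the algorithm. Fix $\mathcal S$, $\mathcal A$ and the policy class. Let $\mathcal K_j$ be the set of environments that satisfy Assumption 2, have all nonzero transition probabilities at least $1/j$, and have $F\succeq I/j$ on $\Theta$. Every environment satisfying our assumptions lies in $\mathcal K_j$ for all large $j$.

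As a set of transition probabilities and mean rewards, $\mathcal K_j$ is compact. The constants in Lemma 2 depend on the environment only through bounds on $J$, $F$, the Poisson solutions, and their derivatives. They are therefore uniform over $\mathcal K_j$.

**Corollary 1.** For every $j$ and $\xi>0$, there is a constant $C(j,\xi)$ such that, for every environment in $\mathcal K_j$, every initial condition and every margin sequence,

$$\Pr\big(b_N\le J^*-\xi\ \text{ and }\ \hat R_N<b_N-\xi\big)\le C(j,\xi)N^{-2}.$$

*Proof.* Consider the triples consisting of an environment in $\mathcal K_j$, a level $b\in[0,J^*-\xi]$, and a probability measure $\mu$ with $\int J\,d\mu\le b-\xi/2$. With the weak topology on measures, they form a compact set.

By Lemma 6, each triple has an admissible $f$ with $\int L_bf\,d\mu>0$. After approximation, $f$ can be taken smooth and strictly admissible. The integral is continuous in the triple. Hence there are finitely many such functions $f_i$, and a number $\kappa>0$, such that $\max_i\int L_bf_i\,d\mu\ge\kappa$ for every triple.

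The event in the statement thus implies that either $\int J\,d\mu_N-\hat R_N\ge\xi/2$ or $\max_i\int L_{b_N}f_i\,d\mu_N\ge\kappa$. By Lemma 2, both events have probability $O(N^{-2})$. ∎

Corollary 1 says that the method attains any baseline below the optimum. Our main result follows by letting the baseline rise.

**Theorem 1.** Suppose Assumptions 1–3 hold, $1/2<p<1$, and $p/2\le q<2p/3$. From every initial state and parameter, method (2) has the following properties.

**(a)** For every constant margin $\eta\in(0,1]$,

$$\liminf_{t\to\infty}\bar R_t\ge J^*-\eta\quad\text{almost surely.}$$

**(b)** There is a margin sequence $\eta_t\downarrow0$, depending only on $p$, $q$ and the policy class, such that in every environment satisfying the assumptions,

$$\lim_{t\to\infty}\bar R_t=\lim_{t\to\infty}\frac1t\sum_{i\le t}J(\theta_i)=J^*\quad\text{almost surely.}$$

*Proof.* Partition time into windows by $N_0=1$ and $N_{i+1}=N_i+M_{N_i}$. With $x_i=\bar R_{N_i}$,

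$$x_{i+1}=x_i+w_i(\hat R_{N_i}-x_i),\qquad w_i=\frac{M_{N_i}}{N_{i+1}-1}\to0.$$

Suppose that $\sum_t\eta_t/t=\infty$. Since $w_i\ge\frac12\sum_{t\in I_{N_i}}1/t$, we have $\sum_iw_i\eta_{N_i}=\infty$. Suppose also that there are tolerances $0<\xi_N\le\eta_N/2$ such that, almost surely for all large $N$,

$$b_N\le J^*-\xi_N\quad\Longrightarrow\quad\hat R_N\ge b_N-\xi_N.\tag{11}$$

Fix $y<J^*-\limsup(\eta_N+\xi_N)$. For large $i$, the inequality $x_i\le y$ implies $x_{i+1}\ge x_i+w_i\eta_{N_i}/2$. So $x_i$ exceeds $y$ infinitely often. It can decrease only from above $y$, and only by vanishing steps. Hence $\liminf x_i\ge y$. The running mean changes by $o(1)$ within a window, so

$$\liminf\bar R_t\ge J^*-\limsup(\eta_N+\xi_N).$$

For (a), Corollary 1 and the Borel–Cantelli lemma give (11) for each constant $\xi\le\eta/2$. Let $\xi\to0$ along a sequence.

For (b), choose $t_1=1$ and integers $t_j\ge2t_{j-1}$ such that

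$$C\big(j,\tfrac1{2j}\big)\sum_{N\ge t_j}N^{-2}\le2^{-j}\qquad(j\ge2).$$

Let $j(t)=j$ for $t_j\le t<t_{j+1}$, and define

$$\xi_t=\frac1{2j(t)},\qquad \eta_1=1,\qquad\eta_{t+1}=\max\Big\{\eta_t-\frac1t,\ \frac1{j(t+1)}\Big\}.$$

This is a valid margin sequence, with $\eta_t\to0$, $\eta_t\ge2\xi_t$, and $\sum\eta_t/t=\infty$. Each environment lies in all but finitely many $\mathcal K_j$, so Borel–Cantelli again gives (11). Thus $\liminf\bar R_t\ge J^*$.

Finally, Lemma 2 gives $\hat R_N-\int J\,d\mu_N\to0$ almost surely. The running means of $R_t$ and $J(\theta_t)$ therefore differ by $o(1)$, and the latter never exceeds $J^*$. ∎

In particular, under (b), for every $\xi>0$ the fraction of time spent on policies with $J(\theta_t)<J^*-\xi$ tends to zero. One valid schedule is $\alpha_t=t^{-2/3}$ and $\gamma_t=1-t^{-1/3}$.

## 5 Necessity of the Annealing Rate

We now show that neither threshold in Theorem 1 can be moved. Both examples have a single state and a log-linear policy, and satisfy Assumptions 1–3. Both violate the conclusion of Theorem 1(a) whenever $\eta\le2/5$.

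If $\gamma$ rises too slowly, the gradient dominates the noise.

**Theorem 2.** Let $0\le q<p/2$. There is a problem with $J^*>0.99$, and an initial parameter, such that for every margin sequence, $\limsup\bar R_t\le1/2$ with probability at least $1/2$.

*Proof.* Take actions $-1,0,1$ with rewards $\frac12,0,1$. Let $\pi_\theta(a)\propto\exp(ax)$, where $x=\sqrt\sigma\,\theta\in[-5,5]$ and $\sigma\in(0,1]$ is chosen below. As a function of $x$,

$$J(x)=\frac{\frac12+e^{2x}}{1+e^x+e^{2x}}.$$

We have $J(5)>0.99$. On $[-5,-4]$, we have $J<\frac12$ and $J'\le-g$ for some $g>0$. Start at $x_1=-5$.

With scores taken with respect to $x$, the method is (2) with step size $\sigma\alpha_t$. Write its unprojected step as $\sigma(\alpha_tJ'(x_t)+X_t)$, and use $\varepsilon,\rho,\omega,u_t$ from the proof of Lemma 2. Then $X_t$ is a martingale difference of size $\mathcal O(\rho)$, plus

$$\alpha\gamma u_tz_t=\rho\gamma u_t\psi_t-\rho\gamma u_t(z_{t+1}-z_t).$$

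Sum the last term by parts. The boundary terms are $\mathcal O(\omega)$, and each remaining summand is $\mathcal O(\rho^2+\omega/t)$. By (3), over a window of length $\lceil N^p\rceil$ starting at $N$, the largest absolute partial sum of the $X_t$ is

$$\mathcal O(\rho_NN^{p/2}+\omega_N+\rho_N^2N^p)=\mathcal O(N^{q-p/2}).$$

This is uniform in $\sigma$ and in the margin sequence. So there is $N_0$, independent of both, such that with probability at least $1/2$ these maxima are at most $g/2$ for all $N\ge N_0$.

Work on this event, and partition the times from $N_0$ onward into such windows. In each window, $\sum\alpha_t\ge1/2$. Suppose $x_t$ first exceeds $-4$ at time $\tau$, and let $s<\tau$ be its last visit to $-5$. The unprojected steps from $s$ to $\tau$ must sum to more than $1$.

However, complete windows contribute at most $0$. The at most two incomplete windows contribute at most $\sigma g$ each. The steps before $N_0$ contribute at most $\sigma C(N_0)$, for a deterministic constant $C(N_0)$. This is a contradiction for small $\sigma$.

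Thus $J(x_t)<1/2$ for all $t$. The strong law for the martingale differences $R_t-J(x_t)$ completes the proof. ∎

If $\gamma$ rises too quickly, the parameter crosses $\Theta$ before the trace has time to turn, and it can be pinned near the boundary.

**Theorem 3.** Let $q>2p/3$ and fix a constant margin $\eta\in(0,1]$. There is a problem with $J^*=9/10$ in which the method, started at the optimal parameter, has $\limsup\bar R_t\le\eta/2$ with positive probability.

*Proof.* Take $2^n$ actions with reward $0$, whose feature vectors are the points of $\{\pm1\}^n$. Add $9\cdot2^n$ actions with reward $1$ and feature vector $0$. Use the log-linear policy on the ball of radius $r=12/\sqrt\eta$ about the origin. Then

$$J(\theta)=\frac9{9+\prod_i\cosh\theta^{(i)}}.$$

So $J^*=J(0)=9/10$. Since the product is at least $1+\|\theta\|^2/2$, we have $J\le\eta/2$ whenever $\|\theta\|\ge r/2$. With $\tau=\tanh\theta$ taken coordinatewise,

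$$F=(1-J)\operatorname{diag}(1-\tau_i^2)+J(1-J)\tau\tau^\top.$$

Hence $F\succ0$, $\|F\|\le1+r^2$, and $\operatorname{tr}F\ge(n-r^2)/10$.

Let $\beta=\min(q,1)/2$, so that $p/3<\beta<p$. Choose $\delta>0$ with $p-\beta\ge3\delta$ and $3\beta-p\ge5\delta$. These imply $\beta\ge4\delta$. Put $m=\lceil1/\delta\rceil$, and choose $n\ge4r^2$ so large that $\operatorname{tr}F\ge2(m+1)\|F\|+2$ on $\Theta$. Write

$$\hat z_t=z_t/\|z_t\|,\qquad D_t=\|\theta_t+r\hat z_t\|.$$

*Step 1: reaching the boundary.* Consider the history that starts at $\theta_1=0$ and uses only the actions with features $\pm\mathbf 1$. Both $\theta_t$ and $z_t=\zeta_t\mathbf 1$ remain on the diagonal. Choose $+\mathbf 1$ exactly when $\zeta_t<t^\beta$.

Each coordinate of the score has the chosen sign and a magnitude in $[\frac12,\frac32]$. Also, $(1-\gamma_t)t^\beta\to0$ and $(t+1)^\beta-t^\beta\to0$. Hence $\zeta_t=t^\beta+O(1)$. All rewards are zero, so the unprojected step is $-\alpha_t\eta z_{t+1}$, and eventually $\theta_t=-r\hat z_t$.

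Thus for every large $t_0$, there is a history of positive probability with $D_{t_0}=0$ and $t_0^\beta\le\|z_{t_0}\|\le2\sqrt n\,t_0^\beta$. We condition on this history. The constants below do not depend on $t_0$.

*Step 2: the trace stays large.* We claim that, with probability tending to one as $t_0\to\infty$,

$$t^{\beta-\delta}\le\|z_t\|\le t^{\beta+\delta}\quad\text{for all }t\ge t_0.\tag{12}$$

The proof of Lemma 1 gives $z_t=\mathcal O(t^\beta)$ under the conditioning, which yields the upper bound.

For the lower bound, let $\phi(z)=Y^{-m}$, where $Y=K+\|z\|^2$. For a large constant $K$, Taylor's formula gives

$$\begin{aligned}\mathbb E[\phi(z+\psi_t)|\mathcal F_t]&\le\phi(z)+mY^{-m-1}\big(2(m+1)\|F\|-\operatorname{tr}F\big)+CY^{-m-3/2}\\&\le\phi(z)-\phi(z)^{1+1/m}.\end{aligned}$$

We have $\phi(z)\le\phi(\gamma z)\le\gamma^{-2m}\phi(z)$. By Jensen's inequality, $w_t=\mathbb E\phi(z_t)$ therefore satisfies, for large $t$,

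$$w_{t+1}\le(1+3mt^{-2\beta})w_t-w_t^{1+1/m}.$$

The right side is increasing for $w_t\le2^{-m}$, and $(1+1/t)^{-2\beta m}\ge1-mt^{-2\beta}$. Induction gives $w_t\le(4m)^mt^{-2\beta m}$. By Markov's inequality,

$$\Pr(\|z_t\|<t^{\beta-\delta})\le Ct^{-2\delta m}\le Ct^{-2}.$$

Summing over $t\ge t_0$ proves the claim.

*Step 3: the parameter stays near $-r\hat z_t$.* Put $s_t=\alpha_t\|z_t\|+1/\|z_t\|$. Whenever the bounds in (12) hold at time $t$, our choice of $\delta$ gives

$$s_t\le2t^{-2\delta},\qquad s_t^2\le4t^{-2\delta}\alpha_t\|z_t\|.\tag{13}$$

Let $v_t$ be the unprojected step. Projection does not increase the distance to $-r\hat z_{t+1}\in\Theta$, so

$$D_{t+1}^2-D_t^2\le\Delta_t:=\|\theta_t+v_t+r\hat z_{t+1}\|^2-D_t^2,\qquad|\Delta_t|\le Cs_t.$$

Given $\mathcal F_t$, the mean of $v_t$ is $\alpha_t\gamma_tu_tz_t+O(\alpha_t)$, and the mean of $\hat z_{t+1}-\hat z_t$ is $O(\|z_t\|^{-2})$. Since $\alpha_t\le s_t^2$,

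$$\mathbb E[\Delta_t|\mathcal F_t]\le2\alpha_t\gamma_tu_t\|z_t\|(r+\theta_t\cdot\hat z_t)+Cs_t^2.$$

Suppose that $r/4\le D_t\le r/2$. Then $\|\theta_t\|\ge r/2$, so $u_t\le-\eta/2$. Also, $r+\theta_t\cdot\hat z_t\ge D_t^2/(2r)\ge r/32$. By (13), for $t\ge N\ge t_0$ with $t_0$ large,

$$\mathbb E[\exp(N^\delta\Delta_t)|\mathcal F_t]\le1+N^\delta\,\mathbb E[\Delta_t|\mathcal F_t]+CN^{2\delta}s_t^2\le1.$$

Thus $\exp(N^\delta D_t^2)$ is a supermartingale from time $N$ until $D_t$ leaves $[r/4,r/2]$ or a bound in (12) fails.

The upward steps of $D_t$ are small. So any first passage above $r/2$ ends an excursion in this interval that began at some time $N>t_0$ with $D_N\le r/3$. By the maximal inequality, the probability that such a passage occurs while (12) holds is at most

$$\sum_{N>t_0}\exp\big(-N^\delta(r^2/4-r^2/9)\big).$$

This tends to zero as $t_0\to\infty$. Hence, with positive probability, $\|\theta_t\|\ge r/2$ for all large $t$. On that event, the strong law gives $\limsup\bar R_t\le\eta/2$ almost surely. ∎

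In this example $\theta\cdot\nabla J(\theta)<0$ for $\theta\neq0$, so the iterates stay away from the only stationary point. The schedule of Nota (2022) corresponds to $q\ge p$. Its guarantee for exact episodic updates therefore does not extend to the sampled online method.

## 6 Conclusions

Theorem 1 shows that an annealed discount factor and an optimistic baseline make online policy gradient globally optimal within its policy class, without assumptions on what that class can represent. Theorems 2 and 3 show that the two relevant scales are exactly $1-\gamma=\alpha^{1/2}$ and $1-\gamma=\alpha^{2/3}$. Among the schedules considered here, only the endpoint $q=2p/3$ is left undecided.

The guarantee concerns time averages rather than the last iterate, and the vanishing margin in Theorem 1(b) is not explicit. Assumption 3 also excludes overparameterized networks. We give no convergence rate. A general bound polynomial in the problem size should not be expected, since optimizing stochastic controllers under partial observability is NP-hard (Vlassis et al., 2012).

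## References

- A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- Q. Bai, W. Mondal, and V. Aggarwal. Regret analysis of policy gradient algorithm for infinite horizon average reward Markov decision processes. *AAAI*, 2024.
- J. Baxter, P. Bartlett, and L. Weaver. Experiments with infinite-horizon, policy-gradient estimation. *JAIR*, 2001.
- J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.
- W. Chung, V. Thomas, M. Machado, and N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML*, 2021.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optimization*, 2019.
- B. Engquist, K. Ren, and Y. Yang. Adaptive state-dependent diffusion for derivative-free optimization. arXiv:2302.04370, 2023.
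- S. Gelfand and S. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control and Optimization*, 1991.
- W. Kang and K. Ramanan. Characterization of stationary distributions of reflected diffusions. *Annals of Applied Probability*, 2014.
- R. Karandikar, D. Mookherjee, D. Ray, and F. Vega-Redondo. Evolving aspirations and cooperation. *J. Economic Theory*, 1998.
- H. Kimura, M. Yamamura, and S. Kobayashi. Reinforcement learning by stochastic hill climbing on discounted reward. *ICML*, 1995.
- H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
- C. Nota. On the convergence of discounted policy gradient methods. arXiv:2212.14066, 2022.
- C. Nota and P. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020.
- V. Phansalkar and M. Thathachar. Local and global optimization algorithms for generalized learning automata. *Neural Computation*, 1995.
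- R. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 2000.
- V. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. arXiv:1709.00291, 2017.
- N. Vlassis, M. Littman, and D. Barber. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory*, 2012.
- W. Wang, X. Zhou, J. He, and X. Duan. Analysis of on-policy policy gradient methods under the distribution mismatch. arXiv:2503.22244, 2025.
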